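\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\calclayout

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title[Projection Algorithms as Primal--Dual Methods]{Projection Algorithms for Finite Sums as Primal--Dual Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Sequential, cyclic and parallel projection algorithms minimize a sum of convex functions over an intersection of convex sets by alternating incremental gradient steps with projections onto the individual sets. We ask whether the displacements made by the projections, divided by the stepsize, converge to a Lagrange multiplier. We consider smooth problems in a Hilbert space that possess a multiplier, and stepsizes proportional to $k^{-a}$ with $0<a\le1$. For $a<1/2$ the scaled displacements converge strongly, and we identify the multiplier that each algorithm selects. For $a>1/2$ the iterates converge weakly. For $a=1/2$ both sequences converge, provided that the projections are parallel or there are only two sets. In every other case one of the two sequences can diverge, even for a linear objective and finite-dimensional compact sets with a common interior point.
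\end{abstract}

\maketitle

\section{Introduction}

Let $C_1,\dots,C_M$, $M\ge 2$, be closed convex subsets of a real Hilbert space $\HH$, and let $f_1,\dots,f_N:\HH\to\RR$ be convex. We study the problem
\begin{equation}\label{min}
\min_{x\in C:=\bigcap_{i=1}^M C_i} f(x):=\sum_{j=1}^N f_j(x),
\end{equation}
whose solution set and optimal value are denoted by $S^*$ and $f^*$. If the functions $f_j$ are differentiable and it is easy to project onto each $C_i$, a natural way to solve \eqref{min} is to iterate
\begin{equation}\label{alg}
\begin{cases}
x_{k,0}=x_k,\\
x_{k,j}=x_{k,j-1}-\lambda_k\nabla f_j(x_{k,j-1}),\quad j=1,\dots,N,\\
x_{k+1}=V_{k+1}(x_{k,N}),
\end{cases}
\end{equation}
where, with fixed positive weights $\beta_i$ that sum to one,
$$
V_{k+1}=\begin{cases}
P_{C_M}\cdots P_{C_1} & \text{(sequential projection algorithm, SPA)},\\
P_{C_{(k\bmod M)+1}} & \text{(cyclic projection algorithm, CPA)},\\
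\sum_{i=1}^M\beta_iP_{C_i} & \text{(parallel projection algorithm, PPA)}.
\end{cases}
$$
The sequential algorithm is due to De Pierro and Helou Neto \cite{DN}, who asked whether parallel projections would serve as well. Xu and Roshchina \cite{XR} proved one theorem for all three algorithms: in finite dimensions, if the iterates and (sub)gradients are bounded, $\lambda_k\to0$ and $\sum\lambda_k=\infty$, then all cluster points are optimal. They left open the convergence of the whole sequence.

These are results about the primal problem, but the algorithms also produce dual information at no cost. Call a \emph{sweep} one iteration of SPA or PPA, or a block of $M$ iterations of CPA, so that each set is used once per sweep. Let $z_n$ be the iterate at the start of sweep $n\ge0$, and let $\tau_n$ be the sum of the stepsizes $\lambda_k$ of its iterations. If $x$ is the point that is projected onto $C_i$ during this sweep, put
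$$
u_{n,i}:=\frac{x-P_{C_i}x}{\tau_n}\quad\text{(SPA, CPA)},\qquad
u_{n,i}:=\beta_i\,\frac{x-P_{C_i}x}{\tau_n}\quad\text{(PPA)}.
$$
The vector $u_n=(u_{n,1},\dots,u_{n,M})$ is a natural estimate of an element of the set of \emph{Lagrange multipliers}
$$
\Lambda:=\Big\{u\in\HH^M:\ u_i\in\NC_{C_i}(x^*)\ \ \forall i,\quad g+\sum_{i=1}^Mu_i=0\Big\},\qquad g:=\nabla f(x^*).
$$
Here $\NC_{C_i}$ is the normal cone and $x^*\in S^*$; the choice of $x^*$ is immaterial (see Section~\ref{sec:prelim}). We ask whether $\{u_n\}$ converges, which multiplier it selects, and whether one choice of stepsizes makes both $\{x_k\}$ and $\{u_n\}$ converge. We assume:
\begin{enumerate}
\item[(A1)] each $f_j$ has an $L$-Lipschitz gradient, where $L>0$;
\item[(A2)] $S^*\neq\emptyset$ and $\Lambda\neq\emptyset$;
\item[(A3)] $\lambda_k=\gamma(k+1)^{-a}$, where $\gamma>0$ and $0<a\le1$.
\end{enumerate}
No error bound is required, and neither $S^*$, $\Lambda$ nor the iterates are assumed bounded.

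Multipliers have been recovered from primal methods before. Larsson, Patriksson and Str\"omberg \cite{LPS} obtain them by averaging along a subgradient method that projects onto the whole feasible set, and Grimmer and Li \cite{GL} construct dual certificates for strongly convex problems. Alvarez, Carrasco and Champion \cite{ACC} show that penalty algorithms select a multiplier determined by the penalty, under Slater's condition, primal convergence and a condition on the objective values. We know of no corresponding result for \eqref{alg}.

On the primal side, the closest results concern diagonal gradient methods for $\Psi+\lambda_kf$. These are relatives of PPA, because $\sum\beta_iP_{C_i}=\mathrm{Id}-\nabla\Psi$ for $\Psi=\frac12\sum\beta_id_{C_i}^2$. Their weak convergence is known under the summability condition of Attouch and Czarnecki \cite{AC}; see \cite{Pey,BCCH}, and \cite{BCH} for further accelerated schemes. That condition requires $\sum_k(\Psi^*-\sigma_C)(-\lambda_kg)<\infty$, where $\sigma_C$ is the support function of $C$. Since $\Psi\le\frac12d_C^2$, it forces $\sum\lambda_k^2<\infty$ whenever $g\ne0$. It thus confines us to $a>1/2$, where, as we shall see, the multiplier estimates can diverge.

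To state our results, define $B=(B_1,\dots,B_M):\HH^M\to\HH^M$ by
\begin{equation}\label{B}
B_i(u):=\begin{cases}
u_1+\dots+u_i+g & \text{for SPA},\\
u_1+\dots+u_i+\frac iM\,g & \text{for CPA},\\
u_i/\beta_i+g & \text{for PPA}.
\end{cases}
\end{equation}
This map is affine and strongly monotone, so there is exactly one $u^*\in\Lambda$ with
\begin{equation}\label{VI}
\ip{B(u^*)}{u-u^*}\ge0\quad\forall u\in\Lambda.
\end{equation}
For PPA, $u^*$ minimizes $\sum\|u_i\|^2/\beta_i$ over $\Lambda$. For $M=2$ it minimizes $\|u_2\|$ in the case of SPA and $\|u_1-u_2\|$ in the case of CPA. We call the algorithm \emph{symmetric} in these cases, that is, if it is PPA or if $M=2$.

\begin{theorem}\label{th:main}
Assume {\rm(A1)--(A3)}, and run any of the three algorithms from any $x_0\in\HH$.
\begin{enumerate}
\item[(i)] If $a>1/2$, or if $a=1/2$ and the algorithm is symmetric, then $\{x_k\}$ converges weakly to a point of $S^*$.
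\item[(ii)] If $a<1/2$, or if $a=1/2$ and either the algorithm is symmetric or $\{x_k\}$ is relatively compact, then $u_n\to u^*$ strongly, and
\begin{equation}\label{value}
\lim_{n\to\infty}\frac{f(z_n)-f^*}{\tau_n}=-\ip{B(u^*)}{u^*}.
\end{equation}
\end{enumerate}
\end{theorem}

The restrictions on the exponent, and the symmetry in (i), cannot be removed. Call a problem \emph{regular} if $\dim\HH<\infty$, $N=1$, $f$ is linear, and the sets $C_i$ are compact and have a common interior point. Regular problems satisfy (A1) and, by the subdifferential sum rule, (A2).

\begin{theorem}\label{th:sharp}
Fix one of the three algorithms, $M\ge2$, the weights, and stepsizes as in {\rm(A3)}.
\begin{enumerate}
\item[(i)] If $a<1/2$, or if $a=1/2$ and the algorithm is not symmetric, then $\{x_k\}$ diverges for some regular problem with $\dim\HH\le M+5$ and some $x_0$.
\item[(ii)] If $a>1/2$, then $\{u_n\}$ diverges for some regular problem in $\RR^2$ and some $x_0$.
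\end{enumerate}
\end{theorem}

Consequently, \emph{the iterates and the multiplier estimates both converge on every problem satisfying {\rm(A1)} and {\rm(A2)} if and only if $a=1/2$ and the algorithm is symmetric.} With three or more sets, parallel projections therefore have a guarantee that sequential and cyclic projections lack for every exponent. This recalls the theorem of Baillon, Combettes and Cominetti \cite{BCC} that cycles of periodic projections onto three or more sets have no variational characterization, although we do not use that theorem.

Section~\ref{sec:prelim} puts the three algorithms into a common form. Section~\ref{sec:est} contains the main estimates, which turn convergence in mean into convergence of the last iterate. Theorem~\ref{th:main} is proved in Section~\ref{sec:conv}, and Theorem~\ref{th:sharp} in Section~\ref{sec:lim}.

\section{Notation and Preliminaries}\label{sec:prelim}

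We write $d_S$ for the distance to a set $S$, $\iota_S$ for its indicator function, and $\Delta c_n:=c_n-c_{n-1}$ for any sequence. The letter $K$ denotes positive constants that do not depend on $n$ and may change from line to line. The following facts are standard; see \cite{BC}.

\begin{proposition}\label{prop:std}
Let $S\subseteq\HH$ be nonempty, closed and convex.
\begin{enumerate}
\item[(i)] $P_S$ is nonexpansive, and $y=P_Sx$ if and only if $x-y\in\NC_S(y)$.
\item[(ii)] If $\psi$ is convex with an $L$-Lipschitz gradient, then
$$L\ip{\nabla\psi(x)-\nabla\psi(y)}{x-y}\ge\|\nabla\psi(x)-\nabla\psi(y)\|^2.$$
If moreover $\psi\ge0$, then $\|\nabla\psi\|^2\le2L\psi$.
\item[(iii)] If $\{\|z_n-x\|\}$ converges for each $x\in S$ and all weak cluster points of $\{z_n\}$ lie in $S$, then $\{z_n\}$ converges weakly to a point of $S$.
\item[(iv)] The variational inequality on $S$ for a continuous affine strongly monotone map has a unique solution.
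\end{enumerate}
\end{proposition}

Take $x^*\in S^*$ and a multiplier $u$ at $x^*$. The convex functions
\begin{equation}\label{tilt}
f_j-f_j(x^*)-\ip{\nabla f_j(x^*)}{\cdot-x^*},\qquad \iota_{C_i}-\ip{u_i}{\cdot-x^*}
\end{equation}
are nonnegative, and they add up to $f-f^*+\iota_C$. Their common zero set is therefore $S^*$. Every solution minimizes each of them, so the vectors $\nabla f_j(x^*)$, the set $\Lambda$ and the functions \eqref{tilt} do not depend on $x^*$. From now on we take $u=u^*$ in \eqref{tilt}.

Index the elementary steps of a sweep by $I=J\cup G$, where $J=\{1,\dots,M\}$ labels the projections and $G$ labels the gradient steps. Let $\psi_\alpha$ be the function \eqref{tilt} that corresponds to the step $\alpha\in I$. For $i\in J$, let $y_{n,i}$ be the output of $P_{C_i}$ in sweep $n$, and put
$$t_{n,i}=1,\qquad p_{n,i}=u_{n,i},\qquad p^*_{n,i}=u_i^*.$$
If $\alpha\in G$ is the step on $f_j$ in iteration $k$, put
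$$
y_{n,\alpha}=x_{k,j-1},\quad t_{n,\alpha}=\frac{\lambda_k}{\tau_n},\quad p_{n,\alpha}=t_{n,\alpha}\nabla f_j(y_{n,\alpha}),\quad p^*_{n,\alpha}=t_{n,\alpha}\nabla f_j(x^*).
$$
Define a matrix $A$, acting on $\HH^I$, as follows. Let $A_{\alpha\alpha'}=1$ if the step $\alpha'$ strictly precedes $\alpha$; the projections of PPA count as simultaneous. For $i\in J$ let $A_{ii}=1$ for SPA and CPA, and $A_{ii}=1/\beta_i$ for PPA. All other entries are zero. Set
$$
e_n:=p_n-p_n^*,\qquad b_n:=Ap_n^*,\qquad s_n:=\sum_{\alpha\in I}p_{n,\alpha}=\sum_{\alpha\in I}e_{n,\alpha}.
$$
Each of the three algorithms then satisfies
\begin{equation}\label{system}
z_{n+1}=z_n-\tau_ns_n,\quad
y_{n,\alpha}=z_n-\tau_n(Ae_n+b_n)_\alpha,\quad
e_{n,\alpha}\in t_{n,\alpha}\partial\psi_\alpha(y_{n,\alpha}).
\end{equation}
Writing $e=(e_J,e_G)\in\HH^I$, we have
\begin{equation}\label{Q}
Q(e):=2\ip e{Ae}-\Big\|\sum_{\alpha\in I}e_\alpha\Big\|^2\ge\|e_J\|^2-\|e_G\|^2.
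\end{equation}
For SPA and CPA this is an equality. For PPA,
$$Q(e)=2\sum_{i\in J}\|e_i\|^2/\beta_i-\Big\|\sum_{i\in J}e_i\Big\|^2-\|e_G\|^2,$$
and $\|\sum_Je_i\|^2\le\sum_J\|e_i\|^2/\beta_i$. The linear part of $B$ is the $J\times J$ block of $A$, so \eqref{Q} also shows that $B$ is strongly monotone.

By (A3), $\tau_n$ decreases, and both $n^a\tau_n$ and $t_{n,\alpha}\in(0,1]$ have expansions $c_0+c_1/n+O(n^{-2})$ with $c_0>0$. Hence
\begin{equation}\label{steps}
\epsilon_n:=1-\frac{\tau_n}{\tau_{n-1}}=\frac an+O(n^{-2}),\qquad |\Delta t_{n,\alpha}|+\|\Delta b_n\|=O(n^{-2}),
\end{equation}
and $b_n$ converges strongly to a vector $b$ with $b_J=B(u^*)$.

We measure progress by
$$
E_n:=\frac1{\tau_n}\sum_{\alpha\in I}t_{n,\alpha}\psi_\alpha(y_{n,\alpha}),\qquad D_n:=E_n+\|e_n\|^2.
$$
In particular, $\|u_n-u^*\|^2\le D_n$. For a given $x^*\in S^*$ we also use
$$
\Gamma_n:=\frac1{\tau_n}\sum_{\alpha\in I}\ip{e_{n,\alpha}}{y_{n,\alpha}-x^*},\qquad R_n:=E_n+\ip{e_n}{Ae_n+b_n}.
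$$
Each term of $\Gamma_n$ is nonnegative. The subgradient inequality and Proposition~\ref{prop:std}(ii) give
\begin{equation}\label{EG}
0\le E_n\le\Gamma_n,\qquad\|(e_n)_G\|^2\le2L\tau_nE_n,
\end{equation}
and then \eqref{system} gives
\begin{equation}\label{R}
\ip{s_n}{z_n-x^*}=\tau_n\big(\Gamma_n+\ip{e_n}{Ae_n+b_n}\big)\ge\tau_nR_n.
\end{equation}

\section{Asymptotic Estimates for the Three Algorithms}\label{sec:est}

Throughout this section we assume (A1)--(A3), and we write $\overline D_n:=\frac1n\sum_{k=1}^nD_k$. The section is devoted to the following lemma, which we prove after two auxiliary results.

\begin{lemma}\label{le:key}
Each of the three algorithms has the following properties.
\begin{enumerate}
\item[(i)] If $\overline D_n\to0$, then $D_n\to0$.
\item[(ii)] If $a=1/2$, then $D_n+n\|s_n\|^2=O(\log n)$.
\item[(iii)] We have $s_n\to0$ and $y_{n,\alpha}-z_n\to0$, and all weak cluster points of $\{z_n\}$ lie in $S^*$.
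\item[(iv)] For each $x^*\in S^*$,
$$\|z_{n+1}-x^*\|^2+\tfrac12\tau_n^2D_n\le\|z_n-x^*\|^2+o(\tau_n^2).$$
\end{enumerate}
\end{lemma}

We first compare a sweep with a solution and with the preceding sweep.

\begin{lemma}\label{le:three}
Let $x^*\in S^*$. For all sufficiently large $n$,
\begin{gather}
\|z_{n+1}-x^*\|^2\le\|z_n-x^*\|^2-\tau_n^2\big(\Gamma_n+\|e_n\|^2+2\ip{e_n}{b_n}\big),\label{I}\\
\|s_n\|^2+\tfrac12\|\Delta e_n\|^2\le\|s_{n-1}\|^2+\frac{K(1+D_n)}{n^2},\label{II}
\end{gather}
and
\begin{multline}\label{III}
\Delta E_n+\tfrac12\|s_{n-1}\|^2+\ip{e_n}{A\Delta e_n}\\
\le\frac anR_n+K\|\Delta e_n\|^2+\frac{K(1+D_n+D_{n-1})}{n^2}.
\end{multline}
\end{lemma}

\begin{proof}
By \eqref{system} and \eqref{R},
$$\|z_n-x^*\|^2-\|z_{n+1}-x^*\|^2=\tau_n^2\big(2\Gamma_n+Q(e_n)+2\ip{e_n}{b_n}\big).$$
By \eqref{Q} and \eqref{EG}, $Q(e_n)\ge\|e_n\|^2-4L\tau_n\Gamma_n$. This proves \eqref{I} once $4L\tau_n\le1$.

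Put $v_n:=\Delta y_n/\tau_{n-1}\in\HH^I$. From \eqref{system} we get
\begin{equation}\label{v}
v_{n,\alpha}=-s_{n-1}-(A\Delta e_n)_\alpha+\rho_{n,\alpha},\qquad\rho_n:=\epsilon_n(Ae_n+b_n)-\Delta b_n.
\end{equation}
Thus $\|\rho_n\|\le K(1+\|e_n\|)/n$ and $\|v_n\|\le K(1+\|e_n\|+\|\Delta e_n\|)$.

Let $\tilde e_{n,\alpha}:=(t_{n-1,\alpha}/t_{n,\alpha})e_{n,\alpha}$, so that $\|\tilde e_n-e_n\|\le K\|e_n\|/n^2$. The vectors $\tilde e_{n,\alpha}$ and $e_{n-1,\alpha}$ are subgradients of the same function $t_{n-1,\alpha}\psi_\alpha$, at $y_{n,\alpha}$ and $y_{n-1,\alpha}$ respectively. Using monotonicity for $\alpha\in J$ and Proposition~\ref{prop:std}(ii) for $\alpha\in G$, we obtain, once $2L\tau_{n-1}\le1$,
$$
\ip{\tilde e_n-e_{n-1}}{v_n}\ge2\|(\tilde e_n-e_{n-1})_G\|^2\ge\|(\Delta e_n)_G\|^2-2\|\tilde e_n-e_n\|^2.
$$
Therefore
$$
\ip{\Delta e_n}{v_n}\ge\|(\Delta e_n)_G\|^2-\frac K{n^2}\big(1+\|e_n\|^2+\|\Delta e_n\|^2\big).
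$$
On the other hand, \eqref{v} yields
$$
2\ip{\Delta e_n}{v_n}=\|s_{n-1}\|^2-\|s_n\|^2-Q(\Delta e_n)+2\ip{\Delta e_n}{\rho_n}.
$$
Since $Q(\Delta e_n)+2\|(\Delta e_n)_G\|^2\ge\|\Delta e_n\|^2$ and $2\ip{\Delta e_n}{\rho_n}\le\frac14\|\Delta e_n\|^2+4\|\rho_n\|^2$, the last two displays imply \eqref{II} for large $n$.

Finally, add the subgradient inequalities
$$t_{n,\alpha}\big(\psi_\alpha(y_{n,\alpha})-\psi_\alpha(y_{n-1,\alpha})\big)\le\ip{e_{n,\alpha}}{\Delta y_{n,\alpha}},\qquad\alpha\in I,$$
and divide by $\tau_{n-1}$. By \eqref{steps} and \eqref{v},
$$
(1-\epsilon_n)E_n-\Big(1+\frac K{n^2}\Big)E_{n-1}\le-\ip{s_n}{s_{n-1}}-\ip{e_n}{A\Delta e_n}+\ip{e_n}{\rho_n}.
$$
Here $\ip{s_n}{s_{n-1}}\ge\frac12\|s_{n-1}\|^2-K\|\Delta e_n\|^2$ and $\epsilon_nE_n+\ip{e_n}{\rho_n}=\epsilon_nR_n-\ip{e_n}{\Delta b_n}$. Together with \eqref{steps} and the bound
\begin{equation}\label{Rbound}
|R_n|\le K(D_n+\|e_n\|)\le K(1+D_n),
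\end{equation}
this proves \eqref{III}.
\end{proof}

Next we weight the squared velocity $\|s_n\|^2$ by the time $n$. This device comes from the classical regularizing estimates for subgradient flows \cite{Brezis}; see \cite{BH} for operators that are not subdifferentials. Here it absorbs the term $\ip{e_n}{A\Delta e_n}$, which need not telescope.

\begin{lemma}\label{le:tauber}
There is a constant $K$ such that for every $\eta\in(0,\frac14]$ there is $K_\eta$ with
$$
D_n+\eta n\|s_n\|^2\le K\eta+K_\eta\Big(\frac1n+\overline D_n\Big),\qquad n\ge1.
$$
\end{lemma}

\begin{proof}
Denote the left-hand side by $F_n$. Add \eqref{III}, $\eta n$ times \eqref{II}, and the inequality $\|e_n\|^2-\|e_{n-1}\|^2\le2\|e_n\|\|\Delta e_n\|$. In view of \eqref{Rbound}, for large $n\ge1/\eta$ we get
\begin{multline*}
\Delta F_n+\big(\tfrac12-\eta\big)\|s_{n-1}\|^2+\frac{\eta n}2\|\Delta e_n\|^2\\
\le K\|e_n\|\|\Delta e_n\|+K\|\Delta e_n\|^2+\frac Kn\big(\eta+\|e_n\|+D_n+D_{n-1}\big),
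\end{multline*}
where $K$ does not depend on $\eta$. If $\eta n\ge4K$, the first two terms on the right add up to at most $\frac{\eta n}2\|\Delta e_n\|^2+K^2D_n/(\eta n)$. We also have $\|e_n\|\le\eta+D_n/\eta$ and
$$n\big(\tfrac12-\eta\big)\|s_{n-1}\|^2\ge F_{n-1}-D_{n-1}.$$
Multiplying by $n$, we conclude that
$$nF_n-(n-1)F_{n-1}\le K\eta+K_\eta(D_n+D_{n-1})$$
for all $n$ beyond an index that depends on $\eta$. Sum these inequalities, and enlarge $K_\eta$ to cover the initial terms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:key}]
(i) Lemma~\ref{le:tauber} gives $\limsup D_n\le K\eta$ for every $\eta\in(0,\frac14]$.

(ii), (iii) Since $2|\ip{e_n}{b_n}|\le\frac12\|e_n\|^2+K$, summing \eqref{I} gives
$$\sum_{k\le n}\tau_k^2D_k\le K\Big(1+\sum_{k\le n}\tau_k^2\Big).$$
Hence $\overline D_n$ is $O(1)$ if $a<1/2$, and $O(\log n)$ if $a=1/2$. If $a>1/2$, it is $o(n^{2a-1})$ by Kronecker's lemma. By Lemma~\ref{le:tauber} with $\eta=\frac14$, the same bounds hold for $D_n+n\|s_n\|^2$, which proves (ii). As $a\le1$, in all cases $s_n\to0$ and $\tau_nD_n\to0$. It follows that $y_{n,\alpha}-z_n\to0$ and $\psi_\alpha(y_{n,\alpha})\to0$. By weak lower semicontinuity, a weak cluster point of $\{z_n\}$ is a zero of every $\psi_\alpha$, so it lies in $S^*$.

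(iv) By \eqref{I} and \eqref{EG}, it suffices to show that
$$\liminf_{n\to\infty}\Big[\tfrac12\big(\Gamma_n+\|e_n\|^2\big)+2\ip{e_n}{b_n}\Big]\ge0.$$
Suppose that the bracket is at most $-\eps<0$ along a subsequence. Then $\Gamma_n$ and $e_n$ are bounded along it, and we may assume that $e_n$ converges weakly to some $\bar e$. By \eqref{EG} we have $\bar e_G=0$. Since $s_n\to0$, the vector $\bar u:=u^*+\bar e_J$ satisfies $g+\sum\bar u_i=0$. For each $y\in C_i$,
$$
\ip{u_{n,i}}{y-x^*}\le\ip{u_{n,i}}{y_{n,i}-x^*}\le\ip{e_{n,i}}{y_{n,i}-x^*}\le\tau_n\Gamma_n\to0,
$$
so $\bar u_i\in\NC_{C_i}(x^*)$. Thus $\bar u\in\Lambda$, and \eqref{VI} gives
$$\ip{e_n}{b_n}\to\ip{\bar u-u^*}{B(u^*)}\ge0$$
along the subsequence. This is a contradiction.
\end{proof}

\section{From Asymptotic Estimates to Convergence}\label{sec:conv}

The critical exponent needs one more ingredient. When $a=1/2$, the factor $a/n$ in \eqref{III} is essentially a constant multiple of $\tau_n^2$, and then \eqref{R} bounds the term $\frac anR_n$ by a telescoping one.

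\begin{lemma}\label{le:lyap}
Let $a=1/2$, and let the algorithm be symmetric. Then $\{z_n\}$ is bounded and $\sum\|s_n\|^2<\infty$. Moreover, there are $\mu>0$ and numbers $q_n$ with $|q_n|\le K\|e_n\|^2$ such that
$$\mathcal L_n:=E_n+q_n+\frac\mu2\|z_{n+1}-x^*\|^2$$
converges for each $x^*\in S^*$.
\end{lemma}

\begin{proof}
Let $Z:=\{e\in\HH^I: e_G=0,\ \sum_Je_i=0\}$. For $e,\tilde e\in Z$, the form $\ip e{A\tilde e}$ equals $\sum_J\ip{e_i}{\tilde e_i}/\beta_i$ for PPA, and $\ip{e_1}{\tilde e_1}$ for SPA and CPA with $M=2$. So it is symmetric and nonnegative on $Z$. Write $e_n=e_n'+e_n''$ with $e_n'\in Z$ and $e_n''\perp Z$, and put
$$q_n:=\tfrac12\ip{e_n'}{Ae_n'}+\ip{e_n'}{Ae_n''}.$$
Then
\begin{align}
\ip{e_n}{A\Delta e_n}&=\Delta q_n+\tfrac12\ip{\Delta e_n'}{A\Delta e_n'}-\ip{\Delta e_n'}{Ae_{n-1}''}+\ip{e_n''}{A\Delta e_n}\notag\\
&\ge\Delta q_n-K\big(\|e_n''\|+\|e_{n-1}''\|\big)\|\Delta e_n\|.\label{area}
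\end{align}
By Lemma~\ref{le:key}(ii), \eqref{EG} and \eqref{II},
\begin{gather*}
\|e_n''\|^2\le K\big(\|s_n\|^2+\|(e_n)_G\|^2\big)=O(n^{-1/2}\log n),\\
\sum_{k=n}^{2n}\|\Delta e_k\|^2=O(n^{-1}\log n).
\end{gather*}
By the Cauchy--Schwarz inequality, the error terms in \eqref{area} with indices in $[n,2n]$ add up to $O(n^{-1/4}\log n)$. Summing over dyadic blocks shows that they are summable, and so is $\|\Delta e_n\|^2$. Also, $q_n\ge-K\|e_n\|\|e_n''\|$, and this lower bound tends to zero.

Choose $\mu>0$ with $a/n=\mu\tau_n^2+O(n^{-2})$. By \eqref{R}, \eqref{Rbound} and Lemma~\ref{le:key}(ii),
\begin{align*}
\frac anR_n&\le\mu\tau_n\ip{s_n}{z_n-x^*}+O(n^{-2}\log n)\\
&=\frac\mu2\big(\|z_n-x^*\|^2-\|z_{n+1}-x^*\|^2\big)+O(n^{-2}\log n).
\end{align*}
Substituting this and \eqref{area} into \eqref{III}, we find that $\Delta\mathcal L_n+\frac12\|s_{n-1}\|^2$ is bounded above by a summable sequence. Since $\mathcal L_n\ge\frac\mu2\|z_{n+1}-x^*\|^2-o(1)$, all the assertions follow.
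\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We begin with (ii), and show first that $\overline D_n\to0$. If $a<1/2$, then Lemma~\ref{le:key}(iv) gives
$$n\tau_n^2\,\overline D_n\le\sum_{k\le n}\tau_k^2D_k=o\Big(\sum_{k\le n}\tau_k^2\Big)=o(n\tau_n^2).$$
If $a=1/2$, the same lemma gives, for each $x^*\in S^*$,
\begin{equation}\label{window}
\frac1n\sum_{k=n}^{2n-1}D_k\le K\big(\|z_n-x^*\|^2-\|z_{2n}-x^*\|^2\big)+o(1).
\end{equation}
For a symmetric algorithm, Lemma~\ref{le:lyap} shows that $\{z_n\}$ is bounded and that
$$\|z_{2n}-z_n\|^2\le\sum_{k=n}^{2n-1}\tau_k^2\sum_{k=n}^{2n-1}\|s_k\|^2\to0,$$
so the left-hand side of \eqref{window} tends to zero. If instead $\{x_k\}$ is relatively compact, then by Lemma~\ref{le:key}(iii) every subsequence of $\{z_n\}$ has a further subsequence that converges strongly to a solution. Applying \eqref{window} with this solution leads to the same conclusion. In both cases, summing over dyadic blocks yields $\overline D_n\to0$.

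By Lemma~\ref{le:key}(i) we have $D_n\to0$, and so $u_n\to u^*$. Moreover, $\psi_\alpha(y_{n,\alpha})=o(\tau_n)$ and $(z_n-y_{n,\alpha})/\tau_n\to b_\alpha$. For $\alpha\in G$ we also have $\nabla\psi_\alpha(y_{n,\alpha})\to0$, whence $\psi_\alpha(z_n)=o(\tau_n)$ by (A1). Now \eqref{value} follows from the identity
$$
f(z_n)-f^*=\sum_{\alpha\in G}t_{n,\alpha}\psi_\alpha(z_n)+\sum_{i\in J}\big(\psi_i(y_{n,i})-\ip{u_i^*}{z_n-y_{n,i}}\big).
$$

To prove (i), observe that $\{\|z_n-x^*\|\}$ converges for each $x^*\in S^*$. For $a>1/2$ this follows from Lemma~\ref{le:key}(iv), since $\sum\tau_n^2<\infty$. In the symmetric case with $a=1/2$ it follows from Lemma~\ref{le:lyap}, since $D_n\to0$ implies $E_n+q_n\to0$. By Lemma~\ref{le:key}(iii) and Proposition~\ref{prop:std}(iii), $\{z_n\}$ converges weakly to a solution. The remaining iterates of CPA are among the points $y_{n,i}$, so they have the same weak limit.
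\end{proof}

\begin{remark}
The unknown sign of $f(x_k)-f^*$ is singled out in \cite[Section~5.2]{XR} as the obstacle to proving convergence. For PPA with $a\le1/2$, formula \eqref{value} reads
$$\lim_{k\to\infty}\frac{f(x_k)-f^*}{\lambda_k}=-\sum_{i=1}^M\frac{\|u_i^*+\beta_ig\|^2}{\beta_i}.$$
This limit vanishes only if $-g\in\NC_{C_i}(x^*)$ for all $i$. Hence, unless $x^*$ minimizes $f$ on each $C_i$ separately, all but finitely many iterates satisfy $f(x_k)<f^*$ and are infeasible.
\end{remark}

\begin{remark}
Theorem~\ref{th:main}(ii) does not extend to arbitrary subgradients. Take $f(x)=|x|$ on $\RR$, $C_i=[0,\infty)$ and $x_0=0$, and use the subgradients $0$ and $1$ in alternate sweeps. Then $\sum_iu_{n,i}$ alternates between $0$ and $-1$.

Under (A1)--(A3), we leave the convergence of $\{u_n\}$ undecided in one situation: $a=1/2$, the algorithm is not symmetric, and the iterates are not relatively compact. There Lemma~\ref{le:key}(iv) still gives $\sum_{k=1}^n\|u_k-u^*\|^2/k=o(\log n)$.
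\end{remark}

\section{Limitations}\label{sec:lim}

In this section we prove Theorem~\ref{th:sharp}. Throughout, $N=1$ and $f$ is linear. Both constructions use the following estimate, in which $h_n:=\max_id_{C_i}(z_n)$.

\begin{lemma}\label{le:linear}
Let $f=\ip g\cdot$. There are $\kappa\in(0,1]$ and $K$, independent of the sets $C_i$ and of $x_0$, such that for all $x\in C$ and $n\ge0$,
$$
\|z_{n+1}-x\|^2\le\|z_n-x\|^2-2\tau_n\ip g{z_n-x}-\kappa\big(\tau_n^2\|u_n\|^2+h_n^2\big)+K\tau_n^2.
$$
\end{lemma}

\begin{proof}
We have $s_n=g+\sum_iu_{n,i}$ and
$$z_n-y_{n,i}=\tau_n\Big(\sum_{j\in J}A_{ij}u_{n,j}+\theta_{n,i}\,g\Big)\quad\text{with }\theta_{n,i}\in[0,1].$$
Expand $\|z_n-\tau_ns_n-x\|^2$, and use $\ip{u_{n,i}}{y_{n,i}-x}\ge0$ together with \eqref{Q} for $e=(u_n,0)$. This gives
$$
\|z_{n+1}-x\|^2\le\|z_n-x\|^2-2\tau_n\ip g{z_n-x}-\tau_n^2\|u_n\|^2+K\tau_n^2(1+\|u_n\|).
$$
It remains to note that $h_n\le\max_i\|z_n-y_{n,i}\|\le K\tau_n(1+\|u_n\|)$.
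\end{proof}

\subsection{Divergence of the Multiplier Estimates}

When $a>1/2$, the iterates can approach a solution so slowly that they touch only one set at a time.

\begin{proof}[Proof of Theorem~\ref{th:sharp}{\rm(ii)}]
On $\RR^2$ let $f(r,w)=w$, so that $g=(0,1)$. Put $\eps_m:=2^{-m^2}$, and let $C_i$ be the epigraph of
$$\varphi_i(r):=\sup\big\{\eps_m(r-2^{-m})_+:\ m\ge1,\ m\equiv i \pmod M\big\}.$$
Then $S^*=(-\infty,0]\times\{0\}$. We start from $x_0=(1,1)$, which is an interior point of $C$, and write $z_n=(r_n,w_n)$.

The functions $\varphi_i$ are $1$-Lipschitz, so $d_C(z_n)\le\max_i(\varphi_i(r_n)-w_n)_+\le2h_n$. Lemma~\ref{le:linear} with $x=P_Cz_n$ gives
$$d_C^2(z_{n+1})+\kappa\tau_n^2\|u_n\|^2\le(1-\kappa/8)\,d_C^2(z_n)+K\tau_n^2.$$
Since $\tau_{n+1}/\tau_n\to1$, it follows that $d_C(z_n)=O(\tau_n)$ and that $\{u_n\}$ is bounded.

If $y_{n,i}=(r,w)$, then $u_{n,i}$ is a nonnegative multiple of $(\sigma,-1)$ for some $\sigma\in\partial\varphi_i(r)$. Here $\sigma\ge0$, and $\sigma\le\eps_m$ if $r<2^{1-m}$; in particular $\sigma=0$ if $r\le0$. So the projections keep the first coordinate positive and never increase it, and
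\begin{equation}\label{slow}
0\le r_n-r_{n+1}\le K\tau_n\eps_m\quad\text{whenever }r_n<2^{1-m},
\end{equation}
with $K$ independent of $m$. By Theorem~\ref{th:main}(i) we have $r_n\to0$, and then \eqref{slow} implies $r_{n+1}/r_n\to1$.

Let $n_m$ be the first $n$ with $r_n\le\frac32\,2^{-m}$. Then $2^mr_{n_m}\to\frac32$, whereas at the first $n$ with $r_n<2^{1-m}$ we have $2^mr_n=2-o(1)$. Summing \eqref{slow} between these two indices, we get for large $m$
$$2^{-m-2}\le K\eps_m\sum_{n<n_m}\tau_n\le K\eps_m\sqrt{n_m}.$$
As $a>1/2$, this yields $\tau_{n_m}\le K(2^m\eps_m)^{2a}=o(2^{-m}\eps_m)$.

Each point $y_{n_m,i}=(r,w)$ is within $O(\tau_{n_m})$ of $z_{n_m}$ and of $C$. Hence $2^mr=\frac32+o(1)$ and $w\ge(\frac12-o(1))2^{-m}\eps_m$. If $i\not\equiv m$, then $\varphi_i(r)\le2^{1-m}\eps_{m+1}<w$ for large $m$, so $y_{n_m,i}$ is interior to $C_i$ and $u_{n_m,i}=0$. We also know that $g+\sum_iu_{n,i}=s_n\to0$. Therefore each of the $M$ vectors $(0,\dots,-g,\dots,0)$ is a cluster point of $\{u_n\}$.

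Finally, intersect every $C_i$ with a closed disc whose interior contains $x_0$ and all the points $y_{n,i}$. This makes the problem regular and does not change the run.
\end{proof}

\subsection{Divergence of the Iterates}

We shall build sets that push the iterates back and forth along a segment. The sizes of the pushes are governed by the form
$$\omega(\xi,\xi'):=\ip{c\xi}{\xi'-\xi},\qquad\xi,\xi'\in\CC^2,$$
where $c\in\CC$ is fixed and $\ip\xi{\xi'}=\re(\bar\xi_1\xi_1'+\bar\xi_2\xi_2')$. For real $c>0$ we have $\omega(\xi,\xi')\le\frac c2(\|\xi'\|^2-\|\xi\|^2)$, so the sums $\sum_m\omega(\xi^m,\xi^{m+1})$ are bounded above along any bounded sequence. For nonreal $c$ this fails in a strong sense. The proof adapts the spiral perturbations of Nash \cite{Nash}; related irregular curves in the Heisenberg group are studied in \cite{Koz}.

\begin{lemma}\label{le:chain}
Let $\re c>0$. There are a bounded sequence $\{\xi^m\}\subset\CC^2$ and numbers $d_m>0$ such that $\omega(\xi^m,\xi^l)\ge d_m$ whenever $l>m$. If $c\notin\RR$, they can be chosen with $\sum d_m=\infty$.
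\end{lemma}

\begin{proof}
For $j\ge0$ let $U_j$ be the open ball with centre $(2-2^{-j},0)$ and radius $\eta2^{-j}$. For $j<j'$, the value of $\omega$ at the centres of $U_j$ and $U_{j'}$ is at least $2^{-j-1}\re c$. As $\omega$ is Lipschitz on bounded sets, we can fix $\eta\in(0,1)$ so that
\begin{equation}\label{blocks}
\omega\ge2^{-j-2}\re c\quad\text{on }U_j\times U_{j'},\quad j<j'.
\end{equation}
For real $c$, the sequence of centres has the required property. Assume now that $c\notin\RR$.

Given $v>0$, call a smooth curve $\xi:[0,1]\to U_j$ \emph{$v$-ascending} if $\omega(\xi(s),\xi(t))>0$ for all $s<t$ and $\ip{c\xi(t)}{\dot\xi(t)}>v$ for all $t$. By compactness, there is then $h>0$ such that
\begin{equation}\label{asc}
\omega(\xi(s),\xi(t))\ge v\min\{t-s,h\},\qquad s<t.
\end{equation}
A short outward radial segment in $U_j$ is $v$-ascending for some $v$. We claim that if $U_j$ contains a $v$-ascending curve $\xi$, then it contains a $v'$-ascending curve, where
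$$v':=\Big(1+\frac{|\im c|}{2|c|}\Big)v.$$
Let $\sigma:=\pm v/(2|c|)$, with the sign of $\im c$. For small $\eps>0$ put $\tilde\xi:=\xi+\pi$, where
$$\pi(t):=\eps\exp(\mathrm i\sigma t/\eps^2)\,\frac{\big(-\overline{\xi_2(t)},\,\overline{\xi_1(t)}\big)}{\|\xi(t)\|}.$$
Then $\|\pi\|=\eps$, $\ip{c\xi(t)}{\pi(t)}=0$ and $\dot\pi=\mathrm i\sigma\eps^{-2}\pi+O(\eps)$. Consequently,
\begin{align*}
\omega(\tilde\xi(s),\tilde\xi(t))-\omega(\xi(s),\xi(t))
={}&\ip{c(\xi(s)-\xi(t))}{\pi(t)}+\ip{c\pi(s)}{\xi(t)-\xi(s)}\\
&+\ip{c\pi(s)}{\pi(t)-\pi(s)}.
\end{align*}
The first two terms on the right are $O(\eps(t-s))$. The third has modulus at most
$$\min\big\{(v/2+O(\eps^2))(t-s),\ 2|c|\eps^2\big\}.$$
By \eqref{asc}, $\omega(\tilde\xi(s),\tilde\xi(t))>0$ for all $s<t$ if $\eps$ is small. Dividing the same identity by $t-s$ and letting $s$ and $t$ coalesce, we find
$$\ip{c\tilde\xi}{\dot{\tilde\xi}}=\ip{c\xi}{\dot\xi}+\sigma\im c+O(\eps),$$
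which exceeds $v'$ for small $\eps$. Since $\tilde\xi$ stays in $U_j$ for small $\eps$, the claim follows.

Repeating this step, we obtain a $1$-ascending curve $\xi$ in $U_j$. Take an integer $n$ with $1/n\le\min\{h,2^{-j-2}\re c\}$, and assign the number $d=1/n$ to each of the points $\xi(1/n),\xi(2/n),\dots,\xi(1)$. List these blocks of points in the order $j=0,1,\dots$. The required inequalities follow from \eqref{blocks} and \eqref{asc}, and each block contributes $1$ to $\sum d_m$.
\end{proof}

We now convert this sequence into normal vectors for the constraint sets.

\begin{lemma}\label{le:normals}
There are a Euclidean space $X$ with $\dim X\le M+4$, a vector $g\in X$, a bounded sequence $\{u^m\}_{m\ge1}\subset X^M$, vectors $W^m\in X$ and numbers $d_m>0$ with the following properties, where $Y_i^m:=W^m-B_i(u^m)$ and $B$ is given by \eqref{B}.
\begin{enumerate}
\item[(i)] $g+\sum_iu_i^m=0$ and $\ip{u_i^m}g=-1$.
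\item[(ii)] $\ip{u_i^m}{Y_i^m}=0$, and $\ip{u_i^l}{Y_i^m}\le-d_m$ for $l>m$.
\item[(iii)] For every $m$, the vectors $u_i^l$ with $l>m$ and $i\in J$ span $X$.
\item[(iv)] If the algorithm is not symmetric, then $\sum d_m=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta:=\exp(2\pi\mathrm i/M)$. Apply Lemma~\ref{le:chain} with $c=1$ for PPA, and with
$$c=\frac\zeta{\zeta-1}=\frac12-\frac{\mathrm i}2\cot\frac\pi M$$
for SPA and CPA. The latter number is nonreal exactly when $M\ge3$, which gives (iv).

Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\RR^M$. In $\RR^M\times\CC^2$ put
$$g:=-(\mathbf e_1+\dots+\mathbf e_M,\,0),\qquad u_i^m:=(\mathbf e_i,\,\zeta^i\xi^m).$$
Then (i) holds. For SPA and CPA, let the $\CC^2$-component of $W^m$ be $-c\xi^m$. Since $\zeta+\dots+\zeta^i=c(\zeta^i-1)$, the $\CC^2$-component of $Y_i^m$ is then $-c\zeta^i\xi^m$. For PPA, let the $\CC^2$-component of $W^m$ be zero, so that the one of $Y_i^m$ is $-\zeta^i\xi^m/\beta_i$. The equation $\ip{u_i^m}{Y_i^m}=0$ involves only the $i$th of the first $M$ coordinates of $W^m$, and we use it to define this coordinate. For $l>m$ we then have
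$$\ip{u_i^l}{Y_i^m}=\ip{u_i^l-u_i^m}{Y_i^m}=-A_{ii}\,\omega(\xi^m,\xi^l)\le-d_m,$$
which is (ii).

The spans in (iii) decrease with $m$, so they are eventually equal to a subspace $X$, which contains $g$ by (i). Discard finitely many terms and replace each $W^m$ by its projection onto $X$. This gives (iii) and preserves the other properties.
\end{proof}

For the rest of the section let $a\le1/2$, and put $\vartheta:=\lim n\tau_n^2\in(0,\infty]$. On $\HH=\RR\times X$ consider $f(r,w)=\ip gw$ and the sets
$$
C_i:=\big\{(r,w):\ 0\le r\le1,\ \|w\|\le1,\ \ip{u_i^m}w\le\ell_m(r)\ \ \forall m\ge1\big\}.
$$
Each function $\ell_m(r)$ will be either $\delta_m(1+r)$ or $\delta_m(2-r)$, with $\delta_m\in[0,1]$. We refer to the inequality involving $\ell_m$ as constraint $m$. We start from $x_0=(\frac12,0)$ and write $z_n=(r_n,w_n)$, so that $0\le r_n\le1$ and $\|w_n\|\le1$.

All these problems are regular, since $(\frac12,\,g/(2\|g\|))$ is interior to each $C_i$. Moreover, each $z_n$ depends continuously on the family $\{\ell_m\}$ in the uniform norm. Indeed, if every $\ell_m$ changes by at most $\eps\le1/\|g\|$ on $[0,1]$, then the map $(r,w)\mapsto(r,(1-\eps\|g\|)w+\eps g)$ sends the old set $C_i$ into the new one, and the new one into the old one. The sets thus vary continuously in the Hausdorff metric, and the projection of a point depends continuously on the set in this metric.

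Say that the problem has \emph{rank} $m\ge0$ if $\delta_l>0$ for $l\le m$ and $\delta_l=0$ for $l>m$.

\begin{lemma}\label{le:rank}
For each $m$, the $X$-components of $z_n$ and $y_{n,i}$ tend to zero, uniformly over the problems of rank at most $m$. For every problem of finite rank, $\{r_n\}$ is eventually constant.
\end{lemma}

\begin{proof}
For $l>m$ we have $\ip{u_i^l}{w_n}\le Kh_n$. Hence, by Lemma~\ref{le:normals}(i),
$$\sum_i|\ip{u_i^l}{w_n}|\le\ip g{w_n}+Kh_n.$$
Taking the supremum over $l>m$ and using Lemma~\ref{le:normals}(iii), we get $\ip g{w_n}\ge\kappa_m\|w_n\|-Kh_n$, where $\kappa_m>0$ depends only on $m$. Lemma~\ref{le:linear} with $x=(r_n,0)$, together with $\|w_n\|\le1$, now gives
$$\|w_{n+1}\|^2\le(1-2\kappa_m\tau_n)\|w_n\|^2+K\tau_n^2.$$
As $\tau_n\to0$ and $\sum\tau_n=\infty$, we conclude that $w_n\to0$ uniformly. The assertion about $y_{n,i}$ follows from $\|y_{n,i}-(r_n,0)\|\le\|w_n\|+\tau_n\|g\|$.

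Suppose that, in a problem of finite rank, a projection lowers the first coordinate. Then a constraint with strictly decreasing $\ell_l$ is active at its output, since otherwise a slight increase of that coordinate would give a nearer point of $C_i$. Likewise, a projection can raise the first coordinate only if a constraint with strictly increasing $\ell_l$ is active. For large $n$ all constraints with $\delta_l>0$ are slack at the points $y_{n,i}$, so $r_n$ no longer changes.
\end{proof}

We call the final value of $r_n$ the \emph{terminal value} of the problem. The next lemma shows that an arbitrarily small relaxation of one constraint moves it by a definite amount.

\begin{lemma}\label{le:push}
Let a problem of rank $m-1$ have terminal value $\bar r$, and let $\bar r(\delta)$ be the terminal value after $\ell_m$ is changed to $\delta(1+r)$. Then
$$\liminf_{\delta\downarrow0}\bar r(\delta)\ge\min\{1,\ \bar r+\vartheta d_m\}.$$
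If $\ell_m$ is changed to $\delta(2-r)$ instead, then $\limsup_{\delta\downarrow0}\bar r(\delta)\le\max\{0,\bar r-\vartheta d_m\}$.
\end{lemma}

\begin{proof}
The reflection $r\mapsto1-r$ reduces the second assertion to the first. Fix $\eps\in(0,1)$. The constants $K$ and $O(\cdot)$ below may depend on $m$, but not on $\eps$, $\delta$ or $n$. By Lemma~\ref{le:rank} we can choose $n_0\ge1$ such that
\begin{enumerate}
\item[(a)] $r_{n_0}=\bar r$ when $\delta=0$, and $\tau_{n_0}\le\eps$;
\item[(b)] for all $\delta\in[0,1]$ and $n\ge n_0$, we have $\|w_n\|\le\eps$, and the constraints $1,\dots,m-1$ are slack at the points $y_{n,i}$;
\item[(c)] every $w$ with $\|w\|\le\tau_{n_0}(d_m\|g\|+\max_i\|Y_i^m\|)$ lies in the unit ball and satisfies the constraints $1,\dots,m-1$ for all $r\in[0,1]$.
\end{enumerate}
By (b) and the last paragraph of the preceding proof, $r_n$ is nondecreasing for $n\ge n_0$.

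We compare the run with the points
$$
\hat z_n:=\big(\hat r_n,\ \tau_nW^m-\delta(1+\hat r_n)g\big),\qquad\hat r_n:=\bar r+M\delta\sum_{k=n_0}^{n-1}\tau_k.
$$
Let $n_1$ be the first $n\ge n_0$ for which $\hat r_n>1-\eps$ or $\tau_nd_m<2\delta$. For a given $n$ with $n_0\le n<n_1$, put
$$
\varrho_i:=\hat r_n+\delta\tau_n\sum_{j\in J}A_{ij},\quad
\hat y_i:=\big(\varrho_i,\ \tau_nY_i^m-\delta(1+\varrho_i)g\big),\quad
\hat u_i:=(-\delta,u_i^m).
$$
If $\delta$ is small, then $\varrho_i\in[0,1]$ for all such $n$. At $\hat y_i$, the left-hand side of constraint $l$ of $C_i$ equals
$$\tau_n\ip{u_i^l}{Y_i^m}+\delta(1+\varrho_i).$$
This is exactly $\ell_m(\varrho_i)$ for $l=m$, and at most $-\tau_nd_m+2\delta\le0$ for $l>m$. The remaining constraints hold by (c). Hence $\hat y_i\in C_i$ and $\hat u_i\in\NC_{C_i}(\hat y_i)$, so
\begin{equation}\label{exact}
P_{C_i}(\hat y_i+\tau_nA_{ii}\hat u_i)=\hat y_i.
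\end{equation}

Let $T_n$ be the nonexpansive map that performs sweep $n$, and let $\chi_n:=\delta^2\tau_n+\tau_n/n$. With $B$ formed from the gradient $(0,g)$, we have $\hat y_i=\hat z_n-\tau_nB_i(\hat u)+O(\delta^2\tau_n)$. It follows that in the sweep started at $\hat z_n$, the input of $P_{C_i}$ is $\hat y_i+\tau_nA_{ii}\hat u_i+O(\chi_n)$, and so by \eqref{exact} its output is $\hat y_i+O(\chi_n)$. This is immediate for PPA. For SPA and CPA it follows by induction on $i$, where for CPA we use that each stepsize of the sweep equals $\tau_n/M+O(\tau_n/n)$. Thus
\begin{align*}
T_n\hat z_n&=\hat z_n-\tau_n\Big((0,g)+\sum_i\hat u_i\Big)+O(\chi_n)\\
&=\hat z_n+(M\delta\tau_n,0)+O(\chi_n)=\hat z_{n+1}+O(\chi_n).
\end{align*}
Since $\hat r_{n_1}$ is bounded, $\sum_{n=n_0}^{n_1-1}\chi_n\le K(\delta+\tau_{n_0})$. By (a), (b) and continuity in $\delta$, we have $\|z_{n_0}-\hat z_{n_0}\|\le K\eps+o(1)$ as $\delta\downarrow0$. The maps $T_n$ are nonexpansive, so
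$$\bar r(\delta)\ge r_{n_1}\ge\hat r_{n_1}-K\eps-o(1).$$

Either $\hat r_{n_1}>1-\eps$, or $2\delta>\tau_{n_1}d_m$. In the second case
$$\hat r_{n_1}-\bar r\ge M\delta(n_1-n_0)\tau_{n_1}\ge d_m(n_1-n_0)\tau_{n_1}^2.$$
Along any sequence $\delta\downarrow0$ for which this case occurs, $n_1\to\infty$ and the right-hand side tends to $\vartheta d_m$. Letting $\delta\downarrow0$ and then $\eps\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}{\rm(i)}]
If $a<1/2$, then $\vartheta=\infty$. If $a=1/2$ and the algorithm is not symmetric, then $\vartheta>0$ and $\sum d_m=\infty$. In both cases every tail of the series $\sum\vartheta d_m$ is infinite.

Consider a problem of rank $m-1$ with terminal value $\bar r$. By Lemma~\ref{le:push}, an arbitrarily small $\delta_m>0$ makes the terminal value at least $\min\{\frac34,\bar r+\frac12\vartheta d_m\}$. After finitely many such steps the terminal value exceeds $\frac23$. In the same way, finitely many arbitrarily small steps bring it below $\frac13$.

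Starting from the problem of rank zero, carry out these two procedures alternately. After the $j$th procedure, choose $n_j>j$ such that $r_{n_j}>\frac23$ if $j$ is odd, and $r_{n_j}<\frac13$ if $j$ is even. By continuity, this inequality persists as long as all later $\delta_m$ are below some positive bound, which we impose from then on. In the limit we obtain a regular problem for which $r_n>\frac23$ and $r_n<\frac13$ both occur infinitely often. Its iterates do not converge.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACC} F.~Alvarez, M.~Carrasco and T.~Champion, Dual convergence for penalty algorithms in convex programming, \emph{J. Optim. Theory Appl.} 153 (2012), 388--407.

\bibitem{AC} H.~Attouch and M.-O.~Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, \emph{J. Differential Equations} 248 (2010), 1315--1344.

\bibitem{BCC} J.-B.~Baillon, P.~L.~Combettes and R.~Cominetti, There is no variational characterization of the cycles in the method of periodic projections, \emph{J. Funct. Anal.} 262 (2012), 400--408.

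\bibitem{BH} J.-B.~Baillon and G.~Haddad, Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones, \emph{Israel J. Math.} 26 (1977), 137--150.

\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BCCH} R.~I.~Bo\c{t}, E.~Chenchene, E.~R.~Csetnek and D.~A.~Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389, 2025.

\bibitem{BCH} R.~I.~Bo\c{t}, E.~Chenchene and D.~A.~Hulett, Fast diagonal methods for convex optimization over monotone inclusions, arXiv:2612.00366, 2026.

\bibitem{Brezis} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{DN} A.~R.~De Pierro and E.~S.~Helou Neto, From convex feasibility to convex constrained optimization using block action projection methods and underrelaxation, \emph{Int. Trans. Oper. Res.} 16 (2009), 495--504.

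\bibitem{GL} B.~Grimmer and D.~Li, Some primal-dual theory for subgradient methods for strongly convex optimization, preprint, Optimization Online, 2024.

\bibitem{Koz} A.~Kozhevnikov, \emph{Propri\'et\'es m\'etriques des ensembles de niveau des applications diff\'erentiables sur les groupes de Carnot}, PhD thesis, Universit\'e Paris-Sud, 2015.

\bibitem{LPS} T.~Larsson, M.~Patriksson and A.-B.~Str\"omberg, Ergodic convergence in subgradient optimization, \emph{Optim. Methods Softw.} 9 (1998), 93--120.

\bibitem{Nash} J.~Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} 60 (1954), 383--396.

\bibitem{Pey} J.~Peypouquet, Coupling the gradient method with a general exterior penalization scheme for convex minimization, \emph{J. Optim. Theory Appl.} 153 (2012), 123--138.

\bibitem{XR} H.-K.~Xu and V.~Roshchina, Projection algorithms for finite sum constrained optimization, arXiv:1901.01680, 2019.

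\end{thebibliography}

\end{document}
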